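# Iterated Prediction Games: When the Arms Race Ends, Runs Straight, or Spirals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A static prediction game describes one exchange of moves between a spam filter and the senders of email. We ask what happens when the transformed sample of each equilibrium becomes the training sample of the next game. For Nash logistic regression and the Nash support vector machine, started from any linearly independent sample, the answer depends only on the share of spam. If spam is the majority, the arms race ends at a geometric rate. Otherwise it never ends, and eventually all spam passes the filter. There is a second transition, at a spam share of about 21.8% for the logistic loss. Between this share and one half, the direction of the filter converges. Below it, the sample spirals outward and the filter reverses its direction infinitely often. We determine the exact exponents of these regimes.

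**Key Words:** Prediction Games, Adversarial Classification, Arms Race, Phase Transition

## 1. Introduction

Game-theoretic models of adversarial learning usually describe a single exchange of moves. In spam filtering, however, the messages designed to evade today's filter are the training data of tomorrow's filter. They are also the templates that senders modify next.

In the *Nash prediction game* of Brückner, Kanzow, and Scheffer (2011), a learner chooses a linear classifier while a data generator transforms the sample at a quadratic cost. The generator represents legitimate and abusive senders alike, so both classes move away from the filter. The authors remark that retraining leads to repeated executions of the static game, but they analyze one execution. In it, they observe that legitimate emails hardly change. We study the repetition, and find that these small changes decide its outcome.

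Later work treats randomized versions of the static game (Rota Bulò et al., 2017). In strategic classification and performative prediction, the response to a classifier is computed from a fixed base population (Hardt et al., 2016; Perdomo et al., 2020). The closest results concern populations with a state. Brown et al. (2022) prove convergence of retraining when the transition of the population is a strict contraction. In the spam model of Izzo et al. (2022), messages remain tied to their originals. Conger et al. (2023) prove exponential convergence for a strategic population that is tied to a reference distribution, while a second population stays fixed.

These results do not apply here. No restoring force is present, and for the zero classifier the transition is the identity. The idea that a mimic and its model may chase one another indefinitely is known from evolutionary biology (Gavrilets and Hastings, 1998). To our knowledge, the thresholds and exponents below are new.

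Let $\beta$ be the cost-weighted share of spam. For the logistic loss, put $k=(1-\beta)\log\frac{1-\beta}{\beta}$, and let $\beta^*\approx0.218$ solve $k=1$. We prove the following behavior after $t$ rounds.

| spam share | norm of the sample mean | gap between class means | motion |
|---|---|---|---|
| $\beta>1/2$ | converges | converges | comes to rest |
| $\beta=1/2$ | $\sim Ct^{1/3}$ | positive limit | straight |
| $\beta^*<\beta<1/2$ | $\sim Ct^{1/2}$ | $\sim Ct^{-k/2}$ | straight |
| $\beta<\beta^*$ | $\sim Ct^{1/2}$ | $\sim Ct^{-1/(2k)}$ | spiral, angle $\sim Ct^{(k-1)/(4k)}$ |

The result is global and concerns the exact equilibria in discrete time. The thresholds and exponents depend neither on the feature vectors nor on the regularization parameters.

Section 2 defines the iterated game. Section 3 decides when it comes to rest, and Section 4 determines its course otherwise. Section 5 treats the two instances, and Section 6 concludes.

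## 2. Problem Setting

A sample $D$ consists of feature vectors $x_1,\dots,x_n\in\mathbb R^m$ with labels $y_i=+1$ (spam) or $y_i=-1$. Both labels occur. The learner chooses $w$ and the data generator chooses a transformed sample $\dot D$, at the costs

$$\theta_{-1}=\sum_i c_i\,\ell(w^{\mathsf T}\dot x_i,y_i)+\frac{\rho_{-1}}2\|w\|^2,\qquad 
\theta_{+1}=\frac1n\sum_i\Big(\ell(w^{\mathsf T}\dot x_i,-1)+\frac{\rho_{+1}}2\|\dot x_i-x_i\|^2\Big).$$

The factors $c_i>0$ sum to one. As in the experiments of Brückner et al. (2011), the generator's cost factors are uniform and the actions are unrestricted.

Let $b_i=(1+y_i)/2$. Both the logistic and the trigonometric loss satisfy $\ell'(z,y_i)=\sigma(z)-b_i$, where $\sigma:\mathbb R\to[0,1]$ has the following properties.

- It is nondecreasing and Lipschitz, with limits $0$ and $1$, and $\sigma(0)=1/2$.
- It is smooth with $\sigma'>0$ on the interval $\mathcal I=\{0<\sigma<1\}$.
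- We have $z\sigma(z)\to0$ as $\sigma(z)\to0$, and $z(1-\sigma(z))\to0$ as $\sigma(z)\to1$.

We use nothing else about the loss.

**Definition 1** *A* play *of the iterated Nash prediction game from $D^0$ is a sequence $(w_t,D^t)_{t\ge1}$ in which $(w_t,D^t)$ is a Nash equilibrium of the game with training sample $D^{t-1}$.*

Plays exist. The learner's best responses are uniformly bounded, and the generator's best response moves each instance by at most $\|w\|/\rho_{+1}$. It therefore suffices to solve the game on large balls, where convexity yields an equilibrium (Brückner et al., 2011, Lemma 1).

**Assumption 1** *The vectors $x_1^0,\dots,x_n^0$ are linearly independent, and $\kappa:=\rho_{-1}\rho_{+1}\ge1/8$.*

This assumption is in force throughout. The uniqueness conditions of Brückner et al. (2011) require $\kappa\ge1$, so they are covered. We do not need uniqueness, since our results hold for every play.

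Replacing $x$ by $\sqrt{\rho_{+1}}\,x$ and $w$ by $w/\sqrt{\rho_{+1}}$, we may take $\rho_{+1}=1$ and $\rho_{-1}=\kappa$. The relevant parameters are

$$\beta=\sum_ic_ib_i,\qquad \zeta=-\sigma^{-1}(\beta),\qquad a=\sigma'(-\zeta),\qquad k=a\zeta/\beta .$$

We fix a play and usually omit the round index $t$. We write $Y^-=Y_{t-1}$ and $\partial Y=Y_t-Y_{t-1}$, and $\hat y=y/\|y\|$ for a vector $y$. Estimates refer to large $t$. Implied constants, and the positive constants $\gamma$ and $C$, may depend on the play and change from line to line.

## 3. The Iterated Nash Prediction Game

Let $\mathbb E$, $\operatorname{Var}$, and $\operatorname{Cov}$ refer to the weights $c_i$. With $z_i=w^{\mathsf T}x_i$ and $p_i=\sigma(z_i)$, the equilibrium conditions of round $t$ are

$$x_i^-=x_i+p_iw,\qquad \kappa w=\mathbb E[(b-p)x].\tag{1}$$

We track the mean $\mu=\mathbb Ex$ and the vector $d=\operatorname{Cov}(b,x)$, which is $\beta(1-\beta)$ times the difference of the class means. Put

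$$R=\|\mu\|,\quad P=\mu^{\mathsf T}d,\quad \bar z=\mathbb Ez,\quad \bar p=\mathbb Ep,\quad \nu=\beta-\bar p,$$
$$v^2=\operatorname{Var}(z),\quad g=\operatorname{Cov}(b,z)=w^{\mathsf T}d,\quad \chi=\operatorname{Cov}(b,p),\quad f=\operatorname{Cov}(p,x).$$

Equation 1 gives

$$\mu^-=\mu+\bar pw,\qquad d^-=d+\chi w,\qquad \kappa w=\nu\mu+d-f,\tag{2}$$
$$\partial(R^2)=-2\bar p\bar z-\bar p^2\|w\|^2,\qquad \partial P=-\bar pg-\chi(\bar z+\bar p\|w\|^2).\tag{3}$$

### 3.1 Contraction of the Sample

In each round, all instances undergo the same proximal map. The first lemma is a quantitative use of the nonexpansiveness of such maps (Moreau, 1965).

**Lemma 2** *The centered instances $\xi_i=x_i-\mu$ are bounded, and $\sum_tv^2<\infty$. Eventually all $z_i$ lie in a fixed compact subinterval of $\mathcal I$. The vectors $w$ and $d$ are bounded, $R^2=O(t)$, and*

$$\begin{gathered}\|f\|,|g|,|\chi|\lesssim v\lesssim\|w\|,\qquad \operatorname{Var}(p)\asymp v^2,\\ \bar p=\sigma(\bar z)+O(v^2),\qquad \chi=\sigma'(\bar z)g+O(v^2),\end{gathered}\tag{4}$$
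$$\kappa\|w\|^2=\nu\bar z+g+O(v^2).\tag{5}$$

**Proof.** By (1), $\mathbb E\|\xi^-\|^2\ge\mathbb E\|\xi\|^2+2\operatorname{Cov}(p,z)$. Since $\sigma$ is monotone and Lipschitz,

$$\operatorname{Cov}(p,z)=\tfrac12\sum_{i,l}c_ic_l(p_i-p_l)(z_i-z_l)\gtrsim\operatorname{Var}(p).$$

Hence the $\xi_i$ are bounded, $\sum_t\operatorname{Cov}(p,z)<\infty$, and $p_i-\bar p\to0$.

Suppose that $\bar p\to0$ along a subsequence. In $\kappa\|w\|^2=\mathbb E[(b-p)z]$, the non-spam terms then tend to zero and the spam terms stay below a negative constant. This is impossible, and $\bar p\to1$ is excluded symmetrically. So the $z_i$ eventually lie in a compact subinterval of $\mathcal I$. The same identity now bounds $w$, and (3) gives $R^2=O(t)$.

On this subinterval, $w^{\mathsf T}f=\operatorname{Cov}(p,z)\asymp\operatorname{Var}(p)\asymp v^2$. The rest of (4) follows from the Cauchy–Schwarz inequality and Taylor expansion at $\bar z$. Multiplying the last equation of (2) by $w$ gives (5). ■

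### 3.2 Rest or Escape

Consider

$$M=\mathbb E[(b-\tfrac12)x]=d+(\beta-\tfrac12)\mu=\kappa w+\mathbb E[(p-\tfrac12)x].$$

It satisfies $M^-=M+\tau w$ with $\tau=(\beta-\frac12)\bar p+\chi$. Since $(p_i-\frac12)z_i\ge0$, we have $w^{\mathsf T}M\ge\kappa\|w\|^2$ in every round. Thus $M=0$ forces $w=0$ and $M^-=0$. Linear independence gives $M_0\neq0$, so $M$ never vanishes.

For large $t$, Lemma 2 and the bound $\|M\|\lesssim\|w\|+(1+R)(\mathbb Ez^2)^{1/2}$ yield

$$w^{\mathsf T}M\ge\kappa\|w\|^2+\gamma\,\mathbb Ez^2,\qquad \|M\|^2\lesssim(1+R^2)\,w^{\mathsf T}M.\tag{6}$$

**Proposition 3** *If $\beta>1/2$, then $w\to0$ and all $x_i$ converge, at a geometric rate.*

**Proof.** Eventually $\tau\ge\gamma$, so $\|M^-\|^2\ge\|M\|^2+2\gamma\,w^{\mathsf T}M$. Hence $M$ and $R$ are bounded. By (6), $\|M\|$ then decays geometrically. Finally, $\|\partial x_i\|\le\|w\|\le\|M\|/\kappa$. ■

**Lemma 4** *If $\beta\le1/2$, then $R\to\infty$, $w\to0$, and $z_i\to-\zeta$ for all $i$. If $\beta<1/2$, then $R^2\sim2\beta\zeta t$. If $\beta=1/2$, then $\chi=O(g)$, $\partial P\sim-g/2<0$, and $P\to-\infty$.*

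**Proof.** Let $\beta<1/2$. By (5), $\liminf(\beta-\sigma(\bar z))\bar z\ge0$, so $\limsup\bar p\le1/2$. Thus eventually $\gamma\le-\tau\le\frac14-\gamma$. Since $\kappa\ge1/8$,

$$\partial\|M\|^2=2|\tau|\,w^{\mathsf T}M-\tau^2\|w\|^2\ge|\tau|\big(2-|\tau|/\kappa\big)w^{\mathsf T}M\gtrsim w^{\mathsf T}M.$$

So $\|M\|$ is eventually nondecreasing. If it were bounded, then $R$ would be bounded and (6) would force geometric growth. Hence $R\to\infty$. Now (2) gives $\nu=O(1/R)$, so $z_i\to-\zeta$. Equation 5 gives $w\to0$, and (3) gives $\partial(R^2)\to2\beta\zeta$.

Let $\beta=1/2$. Then $M=d$ and $w^{\mathsf T}M=g\to0$. By (6), we have $g>0$, $w\to0$, $z_i\to0$, and $v^2\lesssim g$. Hence $\chi=O(g)$, and $\partial P\sim-g/2$ by (3).

Suppose that $\sum g<\infty$. Then $\sum\|w\|^2<\infty$. Since $\|d^-\|\le(1+C\|w\|^2)\|d\|$, the norm $\|d\|$ is bounded below. Then (6) gives $g\gtrsim1/t$, a contradiction. Therefore $P\to-\infty$, and $R\to\infty$ because $d$ is bounded. ■

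**Remark 5** The escape is caused by the legitimate senders. Suppose that only spam may be transformed. Then $M^-=M+\frac12\mathbb E[bp]\,w$, so $\|M\|$ never increases. Neither do the distances between spam instances. The sample and $w$ therefore stay bounded. For the logistic loss this gives $\mathbb E[bp]\ge\gamma$, and the proof of Proposition 3 shows geometric convergence for every $\beta$. ◇

## 4. The Course of the Escape

From now on, $\beta\le1/2$. The sign of $P$ tells which class is ahead: $P>0$ means that the spam mean lies farther out in the direction of $\mu$.

Lemma 6 shows that the classes line up when spam is behind, which settles the balanced case in Proposition 7. Lemma 8 determines the leading class for $\beta<1/2$. Propositions 9 and 12 treat the two outcomes, and Theorem 13 collects the results.

### 4.1 Radial and Lateral Components

Let $\perp$ denote the component orthogonal to $\mu$, and put

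$$u=P/R^2,\qquad \Delta=R\|d_\perp\|,\qquad h=w_\perp^{\mathsf T}d_\perp .$$

Then $d=u\mu+d_\perp$, $w=\bar z\mu/R^2+w_\perp$, and $u=O(1/R)$. By (2) and (4),

$$g=\bar zu+h,\qquad \kappa w_\perp=d_\perp-f_\perp,\qquad h=\|d_\perp\|^2/\kappa+O(v\|d_\perp\|).\tag{7}$$

In particular, $d_\perp\to0$.

We can write $f=Sw$ with $S=\frac12\sum_{i,l}c_ic_la_{il}(\xi_i-\xi_l)(\xi_i-\xi_l)^{\mathsf T}$, where the $a_{il}\ge0$ are difference quotients of $\sigma$. The matrix $S$ is bounded and positive semidefinite. We claim that

$$\omega:=|\bar z|\,\|S\mu\|/R^2=o(1/R).$$

For $\beta=1/2$, this holds because $\bar z\to0$. For $\beta<1/2$, Equation 1 gives $\partial(\mu^{\mathsf T}\xi_i)=O(v)$. As $\sum v^2<\infty$, it follows that $\mu^{\mathsf T}\xi_i=o(\sqrt t)=o(R)$, and so $S\mu=o(R)$.

Now $d_\perp=\kappa w_\perp+(Sw_\perp)_\perp+O(\omega)$. The operator acting on $w_\perp$ here is symmetric on $\mu^\perp$, with spectrum in $[\kappa,C]$. Hence, for a constant $C_0$,

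$$\|w_\perp\|\lesssim\|d_\perp\|+\omega,\qquad h\asymp\|d_\perp\|^2\ \text{ whenever }\ \|d_\perp\|\ge C_0\omega.\tag{8}$$

Write $x\wedge y=yx^{\mathsf T}-xy^{\mathsf T}$, with the inner product $\frac12\operatorname{tr}(A^{\mathsf T}B)$, so that $\Delta=\|\mu\wedge d\|$. Put $j=\bar pu-\chi$ and $U=\bar pd-\chi\mu=j\mu+\bar pd_\perp$. Then (2) gives

$$\mu^-\wedge d^-=\mu\wedge d+w\wedge U.\tag{9}$$

Taking squared norms, we obtain

$$\partial(\Delta^2)=-2\bar p\bar z\|d_\perp\|^2+2jR^2h-\|w\wedge U\|^2.\tag{10}$$

By (4) and (7),

$$j=\big(\bar p-\sigma'(\bar z)\bar z\big)u-\sigma'(\bar z)h+O(v^2),\tag{11}$$

where the coefficient of $u$ tends to $\beta(1+k)$, and $\sigma'(\bar z)\to a$.

**Lemma 6** *Suppose that $P\to-\infty$. In every late round with $\|d_\perp\|\ge C_0\omega$,*

$$(\Delta^-)^2\ge(1+\gamma|u|-Cv^2)\,\Delta^2.\tag{12}$$

*Consequently, $\Delta\to0$ and $w_\perp=o(1/R)$.*

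**Proof.** In such a round, $R^2h\asymp\Delta^2$ by (8), and $j\le-\gamma|u|+Cv^2$ by (11). The first term on the right of (10) is $O(\Delta^2/R^2)=o(|u|)\Delta^2$. This proves (12).

Fix $\varepsilon>0$. Since $\omega=o(1/R)$, Inequality 12 applies in all late rounds with $\Delta\ge\varepsilon$. We have $\sum|u|=\infty$, because $|u|\ge R^{-2}\gtrsim1/t$. So $\Delta<\varepsilon$ infinitely often. Moreover, $\Delta^2\le\max\{\varepsilon^2,(\Delta^-)^2/(1-Cv^2)\}$ in every late round. Summability of $v^2$ gives $\limsup\Delta\le\varepsilon$. The claim on $w_\perp$ follows from (8). ■

### 4.2 Balanced Classes

**Proposition 7** *If $\beta=1/2$, the $\xi_i$ converge, $d\to d_\infty\ne0$, $\hat\mu\to-\hat d_\infty$, and $R^3\sim3\|d_\infty\|t/(2a)$. Eventually all $z_i$ are negative.*

**Proof.** Lemmas 4 and 6 give $w=o(1/R)$. Hence $\mu^{\mathsf T}f=o(1)$ and $v^2=o(|u|)$. Multiplying the last equation of (2) by $\mu$ gives $\nu R^2=-P+o(1)$, that is, $\nu\sim|u|$. By (4) and (3),

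$$\bar z\sim-|u|/a,\qquad \partial(R^2)\sim|u|/a .$$

In particular, $\bar z=O(1/R)$ and $\omega=O(R^{-2})$.

Whenever $R\Delta$ exceeds a suitable constant, (12) therefore applies. Since $(R^-)^2=(1-o(|u|))R^2$, it then gives $R^-\Delta^-\ge R\Delta$. So $R\Delta$ is bounded, and $w=O(R^{-2})$ by (8).

Using $\|d\|\ge|P|/R$, $|P|\lesssim R$, and Lemma 4, we find

$$\frac{\|\partial d\|}{\|d\|}\lesssim\frac{g}{R|P|}\lesssim\frac{\partial|P|}{P^2}.$$

The right side is summable because $|P|$ increases. Thus $d\to d_\infty\neq0$.

Since $d_\perp\to0$ and $u<0$, we get $\hat\mu\to-\hat d_\infty$ and $|u|R\to\|d_\infty\|$. Hence $\partial(R^3)\to3\|d_\infty\|/(2a)$. The increments $\|\partial\xi_i\|\lesssim\|w\|^2\lesssim t^{-4/3}$ are summable. Finally, $-\bar z\asymp1/R$ while $v=O(R^{-2})$. ■

### 4.3 The Leading Class

For the rest of the section, $\beta<1/2$ and $k\ne1$. Thus $R^2\asymp t$ and $u^2=O(1/t)$. By (4) and (5),

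$$|\bar p-\beta|+|\bar z+\zeta|+|\sigma'(\bar z)-a|\lesssim|g|+\|w\|^2.\tag{13}$$

Inserting this into (3) and using $g^2\lesssim v^2$ gives

$$\partial P=\beta(k-1)g+O(v^2+|g|\|w\|^2).\tag{14}$$

The factor $k-1$ has a simple meaning. An instance with score $z$ increases its squared norm by about $-2z\sigma(z)$ per round. This function has derivative $2\beta(k-1)$ at $-\zeta$. For $k>1$, emails that look more suspicious therefore move outward faster, and spam can overtake. The next lemma shows, by a volume argument, that no play is exceptional.

**Lemma 8** *We have $(k-1)P\to+\infty$. Moreover, every sample $D^t$ is linearly independent; this part holds for all $\beta$.*

**Proof.** Let $X$ have rows $x_i^{\mathsf T}$, let $V=\det(XX^{\mathsf T})^{1/2}$, and let $r_i=c_i(b_i-p_i)$. Equation 1 reads $X^-=(I+pr^{\mathsf T}/\kappa)X$. Hence

$$V^-=|1+\eta/\kappa|\,V,\qquad \eta:=r^{\mathsf T}p=\bar p\nu+\chi-\operatorname{Var}(p).$$

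Since $V_0>0$, all $V_t$ are positive. As $\eta\to0$, eventually $\partial\log V\ge-\eta/\kappa$.

The vectors $\mu$ and $d$ are combinations of the rows of $X$ with fixed, linearly independent coefficient vectors. Complete these to a basis of $\mathbb R^n$ by $n-2$ vectors whose entries sum to zero. The corresponding combinations of rows are bounded by Lemma 2. Therefore $V\lesssim\Delta=R\|d_\perp\|$.

Eliminate $\nu$ from $\eta$ by (5), and use (13) and (14). With $\lambda=(k+1)/(\kappa\zeta(k-1))$, this gives

$$-\frac\eta\kappa=\frac{\bar p\|w\|^2}{|\bar z|}-\lambda\,\partial P+O(v^2+|g|\|w\|^2).$$

Here $\|w\|^2=\bar z^2/R^2+\|w_\perp\|^2$ and $|g|\|w\|^2\lesssim v/t+v\|w_\perp\|^2$. Since $v\to0$, the terms in $\|w_\perp\|^2$ have a nonnegative sum. Also, (3) gives $\partial\log R\le\bar p|\bar z|/R^2+O(t^{-2})$. Consequently,

$$\partial\log(V/R)\ge-\lambda\,\partial P-C(v^2+t^{-2}).$$

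Summation yields $\lambda P\ge-\log\|d_\perp\|-C$. The right side tends to infinity because $d_\perp\to0$. ■

In particular, $1/t=o(|u|)$. In both regimes we will show that $\|w\|^2+|h|=O(|u|)$. Under this condition, (3), (7), (13), and (14) give $\partial P/P=O(1/t)$ and

$$\begin{aligned}\partial\log R&=\beta\zeta/R^2+O(t^{-3/2}),\\ \partial\log|P|&=\beta(k-1)\big(h/P-\zeta/R^2\big)+O(v^2+t^{-3/2}).\end{aligned}\tag{15}$$

### 4.4 The Straight Chase

**Proposition 9** *If $k<1$, then $\|d\|\sim CR^{-k}$ and $\|w\|\sim\zeta/R$. The vectors $-\hat\mu$, $\hat d$, and $\hat w$ converge to a common limit.*

**Proof.** By Lemmas 8 and 6, we have $P\to-\infty$, $\Delta\to0$, and $w=-\zeta\hat\mu/R+o(1/R)$. So $\|w\|^2$, $h$, and $v^2$ are $O(1/t)$, and (15) gives

$$\partial\log\big(|P|R^{k-1}\big)=O\Big(\frac1{t|P|}+v^2+t^{-3/2}\Big).$$

This first yields $|P|=t^{(1-k)/2+o(1)}$. The right side is then summable, so $|P|\sim CR^{1-k}$. From $R^2\|d\|^2=P^2+\Delta^2$, we get $\|d\|\sim CR^{-k}$. We also have $\hat d+\hat\mu=O(1/|P|)$.

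Put $\varepsilon_t=|u|+1/|P|$, so that $\sum\varepsilon_t/t<\infty$. By (4), (7), and (13), $\chi=a\zeta|u|(1+O(\varepsilon_t))$. Moreover, $\|d\|=|u|R(1+O(\varepsilon_t))$, and the component of $w$ orthogonal to $d$ is $w_\perp+O(\varepsilon_t/R)$. Normalizing the updates (2) gives

$$\partial\hat\mu=-\beta\,w_\perp/R+O(\varepsilon_t/t),\qquad \partial\hat d=-k\beta\,w_\perp/R+O(\varepsilon_t/t).$$

Hence $\hat d-k\hat\mu$ converges. Since $\hat d+\hat\mu\to0$ and $\hat w+\hat\mu\to0$, the claim follows. ■

### 4.5 The Spiral

Let $k>1$, so that $P\to+\infty$. A filter pointing along $-\mu$ would now give spam a lower mean score than non-spam. The learner uses the lateral offset between the classes instead, which drives the senders sideways. We measure this offset by

$$q=\Delta^2/P=\|d_\perp\|^2/u,\qquad\text{and put}\quad q_*=\kappa\zeta(1+1/k),\quad \delta=q-q_* .$$

**Lemma 10** *If $k>1$, then $q\to q_*$, $\sum u\delta^2<\infty$, and $P\sim CR^{1-1/k}$.*

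**Proof.** We first show that $q$ is bounded. Consider a late round with $q\ge Q$, where $Q$ is a large constant. Then $\Delta\ge1$, so (8) gives $h\asymp qu$, with constants independent of $Q$. For large $Q$, Equations 7 and 11 give $g>0$ and $j\le-\gamma u+Cv^2$.

As in Lemma 6, (10) now implies $(\Delta^-)^2\ge(1-Cv^2)\Delta^2$. By (14), $P^-\le(1+Cv^2)P$. Hence $q\le\max\{Q,q^-/(1-Cv^2)\}$ in all late rounds, and $q$ is bounded.

It follows from (8) that $\|w\|^2$, $h$, $g$, and $v^2$ are $O(u)$. Equations 7, 11, and 13 become

$$h=\frac{uq}\kappa+O(v\sqrt u),\qquad j=-\frac a\kappa u\delta+O(v\sqrt u+u^2).\tag{16}$$

We have $\|U\|^2\lesssim uP$, so $\|w\wedge U\|^2/P\lesssim u^2\lesssim1/t$. Dividing (10) by $P$, and using $\partial P/P=O(1/t)$, gives

$$\partial q=\frac{2a}{\kappa^2}\,u\,q(q_*-q)+O(v\sqrt u+1/t).\tag{17}$$

Since $v\sqrt u/P\le v^2+1/(R^2P)$, Equation 15 becomes

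$$\partial\log P=\frac{\beta(k-1)}{R^2}\Big(\frac q\kappa-\zeta\Big)+O\Big(v^2+t^{-3/2}+\frac1{tP}\Big).\tag{18}$$

Equation 17 is a perturbed logistic equation, to which we apply a standard argument from stochastic approximation (cf. Benaïm, 1999). Note that $v\sqrt u\le\varepsilon u+v^2/\varepsilon$ for every $\varepsilon>0$, and that $1/t=o(u)$. While $q$ lies in a given compact subinterval of $(0,q_*)$, we therefore have $\partial q\ge\gamma u-Cv^2$. On a compact subinterval of $(q_*,\infty)$, we have $\partial q\le-\gamma u+Cv^2$.

As $\partial q\to0$ and $\sum v^2<\infty$, each such interval can eventually be crossed in only one direction. So $q$ converges. As $\sum u=\infty$, its limit is $0$ or $q_*$. The limit $0$ would give $\log P\to-\infty$ by (18), contrary to Lemma 8. Hence $q\to q_*$.

Since $q_*/\kappa-\zeta=\zeta/k$, Equation 18 gives $P=t^{(k-1)/(2k)+o(1)}$. Thus $1/(t^2u)\asymp1/(tP)$ is summable. By (17),

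$$\partial(\delta^2)\le2\delta\,\partial\delta\le-\gamma u\delta^2+C\Big(v^2+\frac1{t^2u}\Big),$$

so $\sum u\delta^2<\infty$. Then $|\delta|/t\le u\delta^2+1/(t^2u)$ is summable as well. By (15) and (18), $\log(PR^{-(1-1/k)})$ converges. ■

The next lemma transfers this description from the class means to the classifier.

**Lemma 11** *If $k>1$, then $v=o(\sqrt u)$. Consequently, $\kappa w=d_\perp+o(\sqrt u)$.*

**Proof.** With $\eta=O(u)$ as in Lemma 8, Equation 1 gives $(\kappa+\eta)w=\mathbb E[(b-p)x^-]$. Subtracting the learner's condition of the previous round yields

$$\kappa\,\partial w+\eta w=-\mathbb E[\partial p\;x^-].\tag{19}$$

Let $Z=\|\partial w\|+(\mathbb E(\partial p)^2)^{1/2}$. Splitting $x^-=\mu^-+\xi^-$ in (19) shows that $|\mathbb E\,\partial p|\lesssim(Z+u^{3/2})/R$. Since $1/R$ and $v$ are $O(\sqrt u)$, it follows that $|\mathbb E[p\,\partial p]|\lesssim\sqrt u\,(Z+u^{3/2})$.

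Multiply (19) by $\partial w$, and use $(\partial w)^{\mathsf T}x_i^-=\partial z_i+p_i\|w\|^2$. As $\sigma$ is monotone and Lipschitz,

$$Z^2\lesssim\kappa\|\partial w\|^2+\mathbb E[\partial p\,\partial z]=-\eta\,w^{\mathsf T}\partial w-\|w\|^2\,\mathbb E[p\,\partial p]\lesssim u^{3/2}(Z+u^{3/2}).$$

Thus $Z=O(u^{3/2})$. The standard deviation of $p$, which is of order $v$, therefore changes by $O(u^{3/2})$ per round.

Suppose that $v_{t_0}\ge\varepsilon\sqrt{u_{t_0}}$ in a late round $t_0$. The next $\gamma\varepsilon/u_{t_0}$ rounds form a window of length $o(t_0)$, in which $u_t\sim u_{t_0}$ by Lemma 10. For small $\gamma$, we have $v_t\gtrsim\varepsilon\sqrt{u_{t_0}}$ throughout this window. The window then contributes at least a constant times $\varepsilon^3$ to the tail of $\sum v^2$. This is impossible for large $t_0$.

The last claim follows from (7) and $1/R=o(\sqrt u)$. ■

**Proposition 12** *If $k>1$, then $\|d\|\sim Ct^{-1/(2k)}$, $\|w\|\sim C't^{-(k+1)/(4k)}$, and $\hat w^{\mathsf T}\hat\mu\to0$. There are angles $\varphi_t$ with $\partial\varphi_t\sim C''t^{-1+(k-1)/(4k)}$ such that*

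$$\begin{aligned}\hat\mu_t&=\cos(\varphi_t-\varphi_{t_0})\,\hat\mu_{t_0}-\sin(\varphi_t-\varphi_{t_0})\,\hat w_{t_0}+o(1),\\ \hat w_t&=\sin(\varphi_t-\varphi_{t_0})\,\hat\mu_{t_0}+\cos(\varphi_t-\varphi_{t_0})\,\hat w_{t_0}+o(1),\end{aligned}\tag{20}$$

*uniformly for $t_0\le t\le2t_0$ as $t_0\to\infty$. All three constants are positive.*

**Proof.** Lemmas 10 and 11 give $\|d\|\sim P/R$, $\|w\|\sim\sqrt{q_*u}/\kappa$, and $\hat w=\hat d_\perp+o(1)$. This proves the first three claims.

The matrix $J=\mu\wedge d/\Delta$ is the quarter turn in the plane of $\mu$ and $d$ that sends $\hat\mu$ to $\hat d_\perp$. We first show that this plane moves slowly. Inserting $\kappa w=\nu\mu+d-f$ into (9) gives

$$\mu^-\wedge d^-=\Big(1+\frac{\nu\bar p+\chi}\kappa\Big)\mu\wedge d-\frac1\kappa f\wedge U.$$

The scalar factor tends to one, so $\|\partial J\|\lesssim v\|U\|/\Delta$. By (16), $\|U\|/\Delta\lesssim\sqrt u\,|\delta|+v+1/R$. Hence

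$$\|\partial J\|\lesssim\varepsilon_t:=v^2+u\delta^2+v/R,\qquad \sum_{t_0<t\le2t_0}\varepsilon_t\to0,$$

where the terms $v/R$ are summed by the Cauchy–Schwarz inequality.

Next, (2) and (7) give $\mu^-=(R+\bar p\bar z/R)\hat\mu+\bar pd_\perp/\kappa+O(v)$. Thus

$$\hat\mu^-=\exp(\alpha_tJ)\hat\mu+O(v/R),\qquad \alpha_t:=\arctan\frac{\bar p\|d_\perp\|}{\kappa(R+\bar p\bar z/R)}\sim C''t^{-1+(k-1)/(4k)}.$$

Define $\varphi_t$ by $\partial\varphi_t=\alpha_t$.

Nearby oriented planes differ by a small rotation. So there are orthogonal matrices $O_t$ with $J_t=O_tJ_{t-1}O_t^{\mathsf T}$ and $\|O_t-I\|\lesssim\varepsilon_t$. Put $G_t=O_t\cdots O_{t_0+1}$. Then $J_t=G_tJ_{t_0}G_t^{\mathsf T}$ and $G_t=I+o(1)$, and

$$G_t^{\mathsf T}\hat\mu_t=\exp(-\alpha_tJ_{t_0})\,G_{t-1}^{\mathsf T}\hat\mu_{t-1}+O(\varepsilon_t).$$

Orthogonal maps do not amplify the errors. Hence $\hat\mu_t=\exp(-(\varphi_t-\varphi_{t_0})J_{t_0})\hat\mu_{t_0}+o(1)$. Together with $\hat w_t=J_t\hat\mu_t+o(1)$, this is (20). ■

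We can now state the main result, in the normalization $\rho_{+1}=1$.

**Theorem 13** *Under Assumption 1, every play of the iterated Nash prediction game has the following properties.*

1. *If $\beta>1/2$, the sample converges and $w_t\to0$, at a geometric rate.*
2. *If $\beta=1/2$, the centered sample converges, $d_t\to d_\infty\neq0$, and*
$$t^{-1/3}\mu_t\to-\big(3\|d_\infty\|/(2a)\big)^{1/3}\,\hat d_\infty .$$
3. *If $\beta<1/2$, then $\|\mu_t\|^2\sim2\beta\zeta t$ and all scores tend to $-\zeta$. For $k\ne1$, there is a constant $C>0$ with*
$$\|d_t\|\sim C\,t^{-\min(k,\,1/k)/2}.$$
*For $k<1$, the directions of $w_t$ and $-\mu_t$ converge to a common limit. For $k>1$, they become orthogonal and rotate according to (20), with $\varphi_t\sim C't^{(k-1)/(4k)}$ and $C'>0$.*

*For $\beta\le1/2$, the filter eventually classifies the whole sample as non-spam, although the sample is linearly separable in every round.*

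**Proof.** The three cases follow from Propositions 3, 7, 9, and 12, together with Lemma 4. The scores are eventually negative by Lemma 4 and Proposition 7. Separability follows from the linear independence in Lemma 8. ■

For $k>1$, every late filter is later reversed. Indeed, (20) gives $\hat w_t=-\hat w_{t_0}+o(1)$ for some $t=t_0+O\big(t_0^{(3k+1)/(4k)}\big)$.

## 5. Instances of the Iterated Game

### 5.1 Kernelized Games

The kernelized game of Brückner et al. (2011) is played in the span of the mapped instances. For distinct emails and a strictly positive definite kernel, such as the Gaussian kernel, these instances are linearly independent. Theorem 13 then applies to every such sample, with $m=n$. Some condition on the sample is necessary, since a one-dimensional sample cannot spiral.

### 5.2 Nash Logistic Regression

**Corollary 14** *For Nash logistic regression under Assumption 1, the chase is straight for $\beta^*<\beta<1/2$ and spirals for $\beta<\beta^*$. Here $\beta^*\approx0.218$ solves $(1-\beta)\log\frac{1-\beta}\beta=1$.*

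**Proof.** We have $\sigma(z)=1/(1+e^{-z})$, so $\zeta=\log\frac{1-\beta}\beta$ and $a=\beta(1-\beta)$. Thus $k=(1-\beta)\zeta$, which decreases strictly from $\infty$ to $0$ on $(0,\frac12)$. ■

For example, a spam share of 10% gives $k\approx1.98$. The gap between the classes then decays roughly as $t^{-0.25}$, and the number of revolutions grows roughly as $t^{0.12}$.

### 5.3 Nash Support Vector Machine

**Corollary 15** *For the Nash support vector machine with any smoothness factor $s>0$, the same statement holds with $\beta^*=(1-\sin\vartheta^*)/2\approx0.236$. Here $\vartheta^*\in(0,\pi/2)$ solves $\vartheta(1+\sin\vartheta)=\cos\vartheta$.*

**Proof.** On $\mathcal I=(-s,s)$, we have $\sigma(z)=\frac12(1+\sin\frac{\pi z}{2s})$. With $\beta=(1-\sin\vartheta)/2$, this gives $\zeta=2s\vartheta/\pi$ and $a=\frac\pi{4s}\cos\vartheta$. Hence $k=\vartheta(1+\sin\vartheta)/\cos\vartheta$, which increases strictly from $0$ to $\infty$. ■

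**Remark 16** Theorem 13 leaves the gap and the direction undetermined at $k=1$. This case cannot occur for rational cost factors. If $\beta$ were rational and $k=1$, then $e^{1/(1-\beta)}$ would be rational for the logistic loss. For the trigonometric loss, $\vartheta$ and $e^{i\vartheta}$ would both be algebraic. Either contradicts the Hermite–Lindemann theorem, by which $e^x$ is transcendental for algebraic $x\neq0$. ◇

## 6. Conclusion

We studied the Nash prediction game when each equilibrium supplies the next training sample. The arms race ends exactly when spam carries more than half of the learner's cost weight. With a spam minority, the legitimate senders' avoidance of the filter sustains an unbounded drift. When spam is rare enough, it overtakes the legitimate mail, and the filter rotates forever. Uniqueness of the equilibrium in every round therefore does not imply stability across rounds.

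The results are asymptotic and give no bound on the round at which a regime sets in. Unequal cost factors of the data generator, bounded action spaces, and samples with more instances than dimensions remain open.
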